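\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\err}{\operatorname{err}}

\title{Exactly Optimal Aggregation of Independent Forecasts\\ with Adversarial Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to combine conditionally i.i.d.\ forecasts of a binary state when $k$ of the $n$ reports are chosen by an omniscient adversary. For binary reports with unknown correlation, Guo and Kong showed that the truncated mean is optimal under L1 loss. For independent real-valued reports, optimal rules were known only asymptotically or for $n=2k+1$. We determine the optimal rule for every $n>2k$.

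For arbitrary known report distributions, a single aggregator is optimal for L2 loss, log loss and the other proper losses, and thresholding it is optimal for L1 loss. It removes $k$ reports from each end and applies an isotonic regression to the rest. Under a monotone hazard ratio condition, which covers Gaussian, logistic and exponential signals, we reduce this regression to an explicit statistic. The aggregator clips each remaining report to a window that depends on its rank, adds up scores, and calibrates the sum. The results also hold when the adversary chooses which $k$ reports to overwrite after seeing them all. They are thus an exact counterpart, for adaptive contamination, of Huber's 1965 clipped likelihood ratio test. We also obtain a finite-sample minimax estimator of a real-valued state. For Gaussian noise, it tends to the truncated mean as the error tolerance grows.
\end{abstract}

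\section{Introduction}

Five analysts each hand you a probability that a project will succeed. They have worked independently, and you know from experience how informative such forecasts are. If all five were honest, Bayes' rule would tell you to multiply their odds and correct for the prior \cite{Bor82}. But one of them works for a rival. She knows the outcome, has read the other four forecasts, and will say whatever hurts you most. Which probability should you announce?

The same question arises when a controller reads sensors that may have been hijacked, or when a classifier receives an input with a few altered coordinates. In statistics it is the most basic problem about adaptive contamination: test one distribution against another when $k$ observations are chosen after the others have been seen.

Guo and Kong \cite{GK25} gave an exact answer for binary reports that may be arbitrarily correlated. They raised forecast aggregation as future work. They also showed that some knowledge of the experts is necessary: if the rule maker knows only that the forecasts are conditionally independent, one adversary makes every aggregator useless in the worst case. The first case to settle is therefore that of independent experts with a known, common report distribution.

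A classical theorem comes close to this case. Huber \cite{Hub65} considered an \emph{oblivious} adversary, who perturbs the distribution of each report without seeing the others. He proved that it is exactly optimal to clip all log-odds to one window and add them. His proof works one observation at a time, since the perturbed reports remain independent. An omniscient adversary destroys this independence, and the problem becomes an isoperimetric problem for two product measures in the Hamming metric. Earlier work on it gives error exponents, limit theorems and sample complexity bounds. For Gaussian data, Delgosha, Hassani and Pedarsani \cite{DHP21} describe the search for the exact optimal rule as intractable.

We show that this problem has an exact solution. For the five analysts, suppose that the prior is $1/2$ and that an honest forecast is calibrated and uniformly distributed on $[0,1]$. Let $z_1\le z_2\le z_3$ be the three middle reports. Then you should announce the odds
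\begin{equation}\label{eq:five}
\frac{1}{(1-z_1)(2-z_1)}\cdot\frac{z_2}{1-z_2}\cdot z_3(1+z_3).
\end{equation}
The formula shows the general pattern. The extreme reports are discarded. Each remaining report contributes its own factor, and the form of that factor depends on the report's \emph{rank}.

\subsection{Summary of Results}

\paragraph{Theoretical Results}
Table~\ref{tab:results} compares our results with the two exact solutions above.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Truthful reports & Adversary & Optimal rule & Source\\
\midrule
Binary, unknown correlation & Omniscient & Truncate, average & \cite{GK25}\\
I.i.d., any distribution & Oblivious & Clip to one window, add & \cite{Hub65}\\
\midrule
I.i.d., any distribution & Omniscient & Truncate, isotonic regression & Theorem~\ref{thm:general}\\
I.i.d., regular distribution & Omniscient & Truncate, clip by rank, add & Theorem~\ref{thm:regular}\\
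\bottomrule
\end{tabular}
\caption{Exactly optimal aggregators for a binary state.}
\label{tab:results}
\end{table}

\begin{itemize}
\item \textbf{Arbitrary distributions.} Discarding the $k$ lowest and $k$ highest reports loses nothing. The minimax problem is equivalent to an isotonic regression between two explicit laws of order statistics. Its solution does not depend on which proper loss is used.
\item \textbf{Regular distributions.} This is our main result. The regression in $n-2k$ variables collapses to a regression on one explicit sum of scores. The scores depend on neither the prior nor the loss. In some cases, such as \eqref{eq:five}, the last regression also has a closed form.
\end{itemize}

\paragraph{Extension}
In Section~\ref{sec:real}, judges report noisy scores of a real-valued quality. We find an aggregator that exactly minimizes the larger of the probabilities of overshooting and undershooting by a given tolerance. This is the adaptive counterpart of Huber's robust confidence limits \cite{Hub68}.

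\section{Related Work}

\paragraph{Robust Information Aggregation}
The regret framework is due to Arieli, Babichenko and Smorodinsky \cite{ABS18}. With known marginals, unknown correlation and no adversaries, it is optimal in binary problems to follow a random expert \cite{ABTZ23} or the best one \cite{dOIL21}. Guo and Kong \cite{GK25} added adversarial experts, and we use their adversary. Their worst case makes the truthful experts highly correlated, so the regret depends only on $k/n$. Independence rules out that construction, and the rule maker can then accumulate evidence across reports.

\paragraph{Detection with Adversarial Sensors}
The closest work is by Mo, Hespanha and Sinopoli \cite{MHS14}, who pose the minimax detection problem against an attacker who knows the state and all measurements. They show that the optimal detector is determined by a pair of sets. They construct it when $n=2k+1$, and give an asymptotically optimal heuristic when $k\ll n$. Error exponents in related models appear in \cite{RYM18,MSP25}, and for a real-valued state in \cite{RMCJ19}. Delgosha et al.\ \cite{DHP21} prove that a truncated linear classifier is asymptotically optimal for Gaussian mixtures with diagonal covariance. Theorem~\ref{thm:regular} solves their problem exactly when the coordinates are identically distributed. Adversarial testing is dual to an optimal transport problem \cite{BCM19}, for which Yu \cite{Yu19} proves large deviation, moderate deviation and central limit theorems in the product case.

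\paragraph{Robust Statistics}
Huber and Strassen \cite{HS73} prove that least favorable pairs exist in great generality, but their theorem does not identify the optimal statistic in our model. Vallinayagam, Pensia and Jog \cite{VPJ26} recently extended Huber's explicit solution to oblivious deletions. For adaptive adversaries, they determine the sample complexity up to constants and a small change in the contamination level. Trimmed means are known to be optimal up to constants for mean estimation under contamination \cite{LM21,OOR25}.

\paragraph{Techniques}
We use several classical ideas: compression of sets in the Hamming metric \cite{Kle66}, the mixture representation of proper losses \cite{Sch89}, and isotonic regression \cite{RWD88}. Our use of a hazard rate condition to control the pooled regions is in the spirit of Myerson's regularity and ironing \cite{Mye81}.

\section{Problem Statement}

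The state is $\omega\in\{0,1\}$, with prior $\mu=\Pr[\omega=1]\in(0,1)$. Reports lie in an interval $S=[s_-,s_+]\subseteq[-\infty,\infty]$. Given $\omega$, the truthful reports are i.i.d.\ with law $P_\omega$. The rule maker knows $\mu,P_0,P_1$ and $k$.

Higher reports favor state 1. Formally, with $\nu=(P_0+P_1)/2$, the density $dP_1/d\nu$ is nondecreasing. This always holds when experts report their posteriors.

Let $k\ge1$ and $N=n-2k\ge1$. We treat two models together.
\begin{itemize}
\item \textbf{Adversarial experts} \cite{GK25}. There are $m=n-k$ truthful reports, and the adversary adds $k$ more. Put $K=k$.
\item \textbf{Adaptive bribery}, also called strong contamination. There are $m=n$ truthful reports, and the adversary overwrites at most $k$ of them. Put $K=2k$.
\end{itemize}
In both models $m=N+K$, and the adversary sees $\omega$ and the truthful profile $y\in S^m$. Let $C(y)$ be the set of sorted vectors $x_1\le\dots\le x_n$ that she can produce from $y$.

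An aggregator is a Borel map $f$ from sorted vectors to $[0,1]$. We consider the L1 loss $\ell(p,\omega)=|p-\omega|$, which is also the error probability of a hard aggregator that outputs 1 with probability $p$. We also consider the \emph{proper losses}, by which we mean those of the form \cite{Sch89}
\begin{equation}\label{eq:proper}
\ell(p,0)=\int t\,\one\{p>t\}\,\rho(dt),\qquad
\ell(p,1)=\int (1-t)\,\one\{p\le t\}\,\rho(dt),
\end{equation}
where $\rho$ is a measure on $(0,1)$ with $\int t(1-t)\rho(dt)<\infty$. L2 loss has $\rho(dt)=2\,dt$, and log loss has $\rho(dt)=dt/(t(1-t))$.

\paragraph{Robust Aggregation Paradigm}
The worst-case loss of $f$ is\footnote{The suprema are universally measurable, and universally measurable strategies approach them, by the Jankov--von Neumann selection theorem.}
\[
W(f)=(1-\mu)\,\E_{y\sim P_0^m}\sup_{x\in C(y)}\ell(f(x),0)+\mu\,\E_{y\sim P_1^m}\sup_{x\in C(y)}\ell(f(x),1).
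\]
The regret is $W(f)$ minus the loss of a Bayesian who sees $y$. This benchmark does not depend on $f$, so we call $f$ \emph{optimal} if it minimizes $W$. For convex losses, including L1, L2 and log loss, neither randomization nor the experts' identities can help. Indeed, averaging an aggregator over its coins and over permutations of the experts does not increase its worst-case loss.

\section{Theoretical Results}\label{sec:theory}

We first treat arbitrary report distributions and then solve the regular ones explicitly. Complete proofs are in Appendix~\ref{apx:proofs}.

\subsection{Arbitrary Distributions}

Let $Z$ be the set of sorted vectors in $S^N$, ordered coordinatewise. A set $U\subseteq Z$ is an \emph{up-set} if $\one_U$ is nondecreasing.

\begin{definition}[truncated profile]
The truncated profile of $x$ is $z(x)=(x_{k+1},\dots,x_{n-k})\in Z$. For $y\in S^m$, let $y^+\in Z$ list its $N$ largest entries and $y^-\in Z$ its $N$ smallest. Let $Q_0$ be the law of $y^+$ under $P_0^m$, and $Q_1$ the law of $y^-$ under $P_1^m$.
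\end{definition}

Thus $Q_\omega$ is the law of the truncated profile when the adversary pushes it as far from the truth as she can.

\begin{theorem}\label{thm:general}
Among nondecreasing Borel functions $g:Z\to[0,1]$, let $g^*$ minimize
\begin{equation}\label{eq:iso}
(1-\mu)\,\E_{Q_0}[g^2]+\mu\,\E_{Q_1}[(1-g)^2].
\end{equation}
Then $f^*(x)=g^*(z(x))$ is optimal for every proper loss, and
\[
W(f^*)=(1-\mu)\,\E_{Q_0}[\ell(g^*,0)]+\mu\,\E_{Q_1}[\ell(g^*,1)].
\]
The hard aggregator $\one\{f^*>1/2\}$ is optimal for L1 loss.
\end{theorem}

\paragraph{Proof Sketch}
\begin{itemize}
\item Upper Bound: The truncated profile always lies between $y^-$ and $y^+$. Hence a nondecreasing rule does no worse than it does under $Q_0$ and $Q_1$.
\item Lower Bound: For any decision rule, take the truthful profiles on which it is sure to output 0, and those on which it is sure to output 1. These two sets are at Hamming distance more than $K$. We compress and symmetrize them together, keeping the distance and not losing weight. The resulting pair defines a nondecreasing rule on $Z$.
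\end{itemize}

\subsection{Regular Distributions}

Problem \eqref{eq:iso} is a regression in $N$ variables, and its monotonicity constraint can bind. We now find where it binds. Write $F_\omega$ for the distribution function of $P_\omega$, $\bar F_\omega=1-F_\omega$, and $I=(s_-,s_+)$.

\begin{definition}[regularity]
The pair $(P_0,P_1)$ is \emph{regular} if both laws are given by positive $C^1$ densities $p_0,p_1$ on $I$, the ratio $L=p_1/p_0$ is strictly increasing, and
\[
\eta=\frac{p_1/F_1}{p_0/F_0}\ \text{ is nondecreasing},\qquad
\zeta=\frac{p_0/\bar F_0}{p_1/\bar F_1}\ \text{ is nonincreasing}.
\]
\end{definition}

For example, let $\xi$ have a symmetric, positive, strictly log-concave $C^1$ density whose hazard rate $H$ is log-concave. Let $P_0,P_1$ be the laws of $\xi-\delta$ and $\xi+\delta$, with $\delta>0$. Then $\zeta(t)=\eta(-t)=H(t+\delta)/H(t-\delta)$, so the pair is regular. Standard Gaussian noise qualifies, because $(\log H)''(t)=-\operatorname{Var}(\xi\mid\xi>t)$. So does logistic noise, for which $H(t)=1/(1+e^{-t})$. Two exponential laws with rates $\lambda_0>\lambda_1$ are also regular: $\zeta$ is constant and $\eta(t)\propto(e^{\lambda_0t}-1)/(e^{\lambda_1t}-1)$.

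\begin{definition}[rank-clipped sum]\label{def:T}
Set $a_0=s_+$ and $a_N=b_{N+1}=s_-$. With $\sup\emptyset=s_-$ and $\inf\emptyset=s_+$, define
\begin{align*}
a_i&=\sup\Big\{t\in I:\eta(t)\le1+\frac Ki\Big\} &&(1\le i<N),\\
b_i&=\max\Big(a_{i-1},\ \inf\Big\{t\in I:\zeta(t)\le1+\frac K{N+1-i}\Big\}\Big) &&(1\le i\le N).
\end{align*}
The \emph{window} of rank $i$ is $[a_i,b_i]$. Its \emph{junction} is the possibly empty subinterval $J_i=\{t\in I:b_{i+1}\le t\le a_{i-1}\}$. For $t\in I$, put
\[
\varphi_i=\frac{L'}{L}
-\one\{t<a_{i-1}\}\frac{p_0}{F_0}\big(K-(i-1)(\eta-1)\big)
-\one\{t>b_{i+1}\}\frac{p_1}{\bar F_1}\big(K-(N-i)(\zeta-1)\big).
\]
The \emph{score} $\psi_i:I\to\mathbb R$ is an indefinite integral of the function that equals $0$ outside the window, $1$ on the junction, and $\varphi_i$ on the rest of the window. The \emph{rank-clipped sum} is
\[
T(z)=\psi_1(z_1)+\dots+\psi_N(z_N).
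\]
\end{definition}

Off the junction, a score is the log-likelihood ratio, flattened near the ends of the window and constant beyond them. On the junction only the order of reports matters, and any positive slope would do.

\begin{theorem}\label{thm:regular}
Let $(P_0,P_1)$ be regular. Among nondecreasing $h:\mathbb R\to[0,1]$, let $h^*$ minimize \eqref{eq:iso} for $g=h\circ T$. Then, in both adversary models and for all $n>2k$,
\[
f^*(x)=h^*\Big(\sum_{i=1}^{n-2k}\psi_i(x_{k+i})\Big)
\]
is optimal for every proper loss. The rule $\one\{f^*>1/2\}$, which compares the rank-clipped sum with a threshold, is optimal for L1 loss.
\end{theorem}

To see where the windows come from, suppose that $i$ retained reports lie below $t$. Under $Q_1$ this takes $i$ low truthful reports. Under $Q_0$ it takes $K+i$, since $K$ more were discarded. These reports contribute a factor proportional to $F_1(t)^i/F_0(t)^{K+i}$ to the likelihood ratio, and this factor is nonincreasing for $t\le a_i$. Below $a_i$, a lower report would therefore count in favor of state 1. A nondecreasing rule cannot use such evidence, and the best it can do is ignore it.

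\paragraph{Proof Sketch}
Let $w$ be the profile obtained by clipping each $z_i$ to its window. Given $w$, the law $Q_1$ is stochastically \emph{smaller} than $Q_0$. So averaging any nondecreasing rule given $w$ can only improve it. Next we compute the likelihood ratio $\Lambda$ of $w$. It need not be monotone. However, whenever two clipped profiles are incomparable, $\log\Lambda$ and $T$ differ between them by the same amount. A Neyman--Pearson exchange needs only these pairs, and it turns any up-set into a threshold set of $T$.

\paragraph{Discussion}
The likelihood ratio of the clipped profile is explicit. Call rank $i$ \emph{low} if $z_i\le a_i$ and \emph{high} if $z_i\ge b_i$. If there are $j$ low ranks and $l$ high ranks, put $\alpha=\min(a_j,z_{j+1})$, $\beta=\max(b_{N+1-l},z_{N-l})$, and
\begin{equation}\label{eq:Lambda}
\Lambda(z)=r_j(\alpha)\,\bar r_l(\beta)\prod_{i=j+1}^{N-l}L(z_i),\qquad
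r_j=\binom{K+j}{j}\frac{F_1^{\,j}}{F_0^{K+j}},\quad
\bar r_l=\binom{K+l}{l}^{-1}\frac{\bar F_1^{K+l}}{\bar F_0^{\,l}}.
\end{equation}
Without junctions, the calibration $h^*$ is just Bayes' rule.

\begin{corollary}\label{cor:closed}
If $(P_0,P_1)$ is regular and every $J_i$ is empty, the forecast with odds $\frac{\mu}{1-\mu}\Lambda(z(x))$ is optimal for every proper loss.
\end{corollary}

\begin{example}[uniform forecasts]
Let $\mu=1/2$, $p_0(t)=2(1-t)$ and $p_1(t)=2t$ on $[0,1]$. Then $\eta(t)=1+1/(1-t)$ and $\zeta(t)=1+1/t$. If $N\ge K+2$, all junctions are empty and the window of rank $i$ is
\[
\Big[1-\frac iK,\ \frac{N+1-i}{K}\Big]\cap[0,1].
\]
With three adversarial experts, for instance, the lowest retained forecast is raised to at least $2/3$, the next to at least $1/3$, and the third is not raised. With $n=5$ and one adversarial expert, nothing is clipped. Then
\[
\Lambda=\frac{1-z_3^2}{z_1(2-z_1)}\prod_{i=1}^3\frac{z_i}{1-z_i},
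\]
which is \eqref{eq:five}.
\end{example}

\section{Extension: Real-valued State}\label{sec:real}

Now the state $\omega\in\mathbb R$ is the quality of a performance, and there is no prior. Truthful judges report $y_i=\omega+\xi_i$. The noises are i.i.d., with a symmetric, positive, strictly log-concave $C^1$ density and a log-concave hazard rate. Fix a tolerance $\delta>0$. Following Huber \cite{Hub68}, we evaluate a possibly randomized real-valued aggregator by
\[
\err(f)=\sup\ \max\big(\Pr[f(x)\ge\omega+\delta],\ \Pr[f(x)\le\omega-\delta]\big).
\]
The supremum is over states and adversarial strategies. The adversary does not see the aggregator's coins.

Apply Theorem~\ref{thm:regular} with $\mu=1/2$ to the laws $P_0,P_1$ of $\xi-\delta$ and $\xi+\delta$. Put
\[
U^*=\{z:h^*(T(z))>1/2\},\qquad e^*=\tfrac12\big(Q_0(U^*)+1-Q_1(U^*)\big).
\]
For a number $\theta$, we write $z-\theta$ for the vector with entries $z_i-\theta$.

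\begin{theorem}\label{thm:location}
Every aggregator has $\err(f)\ge e^*$. If $e^*<1/2$, equality is attained by tossing a fair coin between
\[
f_+(x)=\sup\{\theta:z(x)-\theta\in U^*\}\qquad\text{and}\qquad f_-(x)=-f_+(-x_n,\dots,-x_1).
\]
For Gaussian noise and fixed $n\ge 2k+2$, both $f_+(x)$ and $f_-(x)$ tend to the $k$-truncated mean $\frac1N\sum_{i=1}^N x_{k+i}$ as $\delta\to\infty$.
\end{theorem}

Computing $f_+$ amounts to finding the $\theta$ at which the monotone function $\sum_i\psi_i(x_{k+i}-\theta)$ crosses a fixed threshold. The proof is in Appendix~\ref{apx:location}.

\section{Conclusion}

We found the optimal aggregator for conditionally i.i.d.\ experts facing an omniscient adversary. Truncation is optimal for every report distribution. For regular distributions, the remaining reports should be clipped and scored according to their ranks.

For irregular distributions, including discrete ones, Theorem~\ref{thm:general} characterizes the optimum, but we have no closed form. Two other cases remain open: experts with different report distributions, and squared error for a real-valued state.

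\appendix

\section{Auxiliary Tools}

For $t\in(0,1)$, put $c_0=t(1-\mu)$ and $c_1=(1-t)\mu$. For a Borel set $A$ of sorted report vectors and a Borel set $U\subseteq Z$, define
\begin{align*}
E_t(A)&=c_0\,P_0^m\{y:C(y)\cap A\ne\emptyset\}+c_1\,P_1^m\{y:C(y)\not\subseteq A\},\\
\cost_t(U)&=c_0\,Q_0(U)+c_1\,(1-Q_1(U)).
\end{align*}
Let $V_t$ be the infimum of $\cost_t$ over Borel up-sets.

\begin{lemma}\label{lem:sandwich}
(i) If $x\in C(y)$, then $y^-\le z(x)\le y^+$. (ii) If $y$ and $y'$ differ in at most $K$ coordinates, then $C(y)\cap C(y')\ne\emptyset$.
\end{lemma}

\begin{proof}
(i) At least $i$ of $x_1,\dots,x_{k+i}$ come from $y$, so $x_{k+i}\ge y^-_i$. At least $k+i$ of the $K+i$ smallest entries of $y$ survive in $x$, so $x_{k+i}\le y^+_i$.

(ii) Choose $K$ coordinates that contain all the differences. With adversarial experts, add to each profile the other's entries in these coordinates. With bribery, split the $2k$ coordinates into two halves. Both profiles can be changed into the one that follows $y$ on the first half and $y'$ on the second.
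\end{proof}

\begin{lemma}\label{lem:layers}
For a proper loss, $W(f)=\int E_t(\{f>t\})\,\rho(dt)$. For L1 loss, $W(f)=2\int_0^1E_{1/2}(\{f>s\})\,ds$.
\end{lemma}

\begin{proof}
As $x$ ranges over $C(y)$, the intervals $\{t:f(x)>t\}$ are nested, and so are their complements. By monotone convergence, the supremum over $x$ passes inside both integrals in \eqref{eq:proper}. Now apply Tonelli's theorem. For L1 loss, argue in the same way from $f=\int_0^1\one\{f>s\}\,ds$.
\end{proof}

The next lemma is a standard property of isotonic regression.

\begin{lemma}\label{lem:iso}
Let $\mathcal M$ be the class of nondecreasing Borel functions $Z\to[0,1]$, or the class of functions $h\circ T$ with $h:\mathbb R\to[0,1]$ nondecreasing. Then \eqref{eq:iso} has a minimizer $g\in\mathcal M$. For every $t$, the set $\{g>t\}$ minimizes $\cost_t(U)$ among all $U$ with $\one_U\in\mathcal M$.
\end{lemma}

\begin{proof}
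Draw $\omega$ from the prior and $z$ from $Q_\omega$, so that \eqref{eq:iso} equals $\E[(\omega-g)^2]$. The class $\mathcal M$ is convex. It is closed in $L^2$, as one sees by taking the $\limsup$ along an a.e.\ convergent subsequence. Hence a minimizer $g$ exists.

Clipping to $[0,1]$ does not increase the objective, so we may perturb $g$ outside this range. Consider $g+\epsilon\one_U$ with $\epsilon>0$, and $g+\epsilon\chi(g)$ with $\chi$ Lipschitz and $|\epsilon|$ small. These perturbations give $\E[(\omega-g)\one_U]\le0$ and $\E[\omega\mid g]=g$. Therefore
\[
\E[(\omega-t)\one_U]\le\E[(g-t)\one_U]\le\E[(g-t)_+]=\E[(\omega-t)\one\{g>t\}].
\]
Finally, $\cost_t(U)=c_1-\E[(\omega-t)\one_U]$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:theory}}\label{apx:proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{lemma}\label{lem:compress}
$E_t(A)\ge V_t$ for every Borel set $A$ and every $t\in(0,1)$.
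\end{lemma}

\begin{proof}
Call Borel sets $D_0,D_1\subseteq S^m$ \emph{separated} if every $y\in D_0$ and $y'\in D_1$ differ in more than $K$ coordinates. The \emph{weight} of the pair is $c_0P_0^m(D_0)+c_1P_1^m(D_1)$.

Start with Borel sets $D_0\subseteq\{y:C(y)\cap A=\emptyset\}$ and $D_1\subseteq\{y:C(y)\subseteq A\}$ that exhaust these sets up to a $P_0^m$-null set and a $P_1^m$-null set, respectively. They are separated by Lemma~\ref{lem:sandwich}(ii), and their weight is $c_0+c_1-E_t(A)$.

\emph{Compression.} For $v\in[0,1]$, let $u_v(s)=\nu(\{s':s'<s\})+v\,\nu(\{s\})$. This is nondecreasing in $s$. It is uniform on $[0,1]$ when $s\sim\nu$ and $v$ is an independent uniform variable. Fix a coordinate $i$, and let $D_\omega[y_{-i}]\subseteq S$ be the fiber of $D_\omega$ over the other coordinates. Define
\[
D_0^v=\{y:u_v(y_i)<\nu(D_0[y_{-i}])\},\qquad
D_1^v=\{y:u_v(y_i)>1-\nu(D_1[y_{-i}])\}.
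\]

This pair is separated. Indeed, let $y\in D_0^v$ and $y'\in D_1^v$. The fibers $D_0[y_{-i}]$ and $D_1[y'_{-i}]$ are nonempty, so $y_{-i}$ and $y'_{-i}$ differ in at least $K$ coordinates. If they differ in exactly $K$, the two fibers are disjoint, and their $\nu$-measures sum to at most 1. Then $u_v(y_i)<u_v(y'_i)$, so $y_i\ne y'_i$.

For uniform $v$, each fiber of $D_0$ has been replaced by a random lower interval with the same expected $\nu$-measure. Since $dP_0/d\nu$ is nonincreasing, the Neyman--Pearson lemma shows that the expected $P_0$-measure has not decreased. The same holds for $D_1$ and $P_1$. Thus some $v$ does not decrease the weight.

The set $D_0^v$ is closed under lowering coordinate $i$, and $D_1^v$ is closed under raising it. Such closure in any other coordinate is preserved, since nested fibers have ordered measures. After compressing each coordinate once, $D_0$ is a down-set and $D_1$ is an up-set of $S^m$.

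\emph{Symmetrization.} Let $M_\omega(y)$ be the number of permutations $\pi$ with $\pi y\in D_\omega$. If $y$ and $y'$ differ in at most $K$ coordinates, so do $\pi y$ and $\pi y'$. Hence $M_0(y)+M_1(y')\le m!$. For each $q=1,\dots,m!$, the sets $\{M_0\ge q\}$ and $\{M_1\ge m!+1-q\}$ are therefore separated. They are symmetric, and they are still a down-set and an up-set. Their average weight over $q$ is the weight of $(D_0,D_1)$. So we may assume that $D_0$ and $D_1$ are symmetric.

\emph{Truncation.} Define the up-set $U=\{z\in Z:(z,s_+,\dots,s_+)\in D_1\}$, with $K$ copies of $s_+$. If $y\in D_1$, then $y^-\in U$. If $y\in D_0$, then a permutation of $y$ differs from $(y^+,s_+,\dots,s_+)$ in at most $K$ coordinates, so $y^+\notin U$. Thus $Q_1(U)\ge P_1^m(D_1)$ and $1-Q_0(U)\ge P_0^m(D_0)$. This gives $\cost_t(U)\le E_t(A)$.
\end{proof}

Conversely, Lemma~\ref{lem:sandwich}(i) gives
\begin{equation}\label{eq:upper}
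E_t(\{x:z(x)\in U\})\le\cost_t(U)\qquad\text{for every Borel up-set }U.
\end{equation}
By Lemma~\ref{lem:iso}, $\cost_t(\{g^*>t\})=V_t$. Hence $E_t(\{f^*>t\})=V_t=\min_AE_t(A)$ for every $t$. By Lemma~\ref{lem:layers}, $f^*$ is optimal for every proper loss, and $\one\{f^*>1/2\}$ is optimal for L1 loss with value $2V_{1/2}$. Integrating $\cost_t(\{g^*>t\})$ against $\rho$ gives the formula for $W(f^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}

Both $Q_0$ and $Q_1$ are concentrated on the convex set $Z^\circ=\{z\in I^N:z_1<\dots<z_N\}$. Their densities there are
\begin{equation}\label{eq:dens}
\frac{m!}{K!}\,F_0(z_1)^K\prod_{i=1}^Np_0(z_i)\qquad\text{and}\qquad\frac{m!}{K!}\,\bar F_1(z_N)^K\prod_{i=1}^Np_1(z_i).
\end{equation}

We record some consequences of Definition~\ref{def:T}. The sequences $(a_i)$ and $(b_i)$ are nonincreasing, and $a_i\le b_{i+1}$ for $0\le i\le N$. If $a_i\in I$, then $\eta(a_i)=1+K/i$, so $a_i<a_{i-1}\le b_i$. Hence no rank is both low and high. The low ranks form an initial segment $1,\dots,j$, and the high ranks form a final segment $N-l+1,\dots,N$. Since $a_N=s_-$ and $b_1=s_+$, rank $N$ is never low and rank 1 is never high. We call the other ranks \emph{middle}.

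Let $w(z)$ be the clipped profile, with $w_i=\min(b_i,\max(a_i,z_i))$. It records $j$, $l$ and the middle reports.

\begin{lemma}\label{lem:strict}
Each $\psi_i$ is strictly increasing on $[a_i,b_i]\cap I$. Hence $T$ is nondecreasing on $I^N$ and depends only on $w$. Moreover, $T(z)<T(z')$ whenever $w(z)\le w(z')$ and $w(z)\ne w(z')$.
\end{lemma}

\begin{proof}
On $J_i$ the slope is 1. Let $t\in(a_i,b_i)\setminus J_i$. At most one indicator in $\varphi_i$ is nonzero at $t$. Where both vanish, $\psi_i$ has the increments of the strictly increasing function $\log L$.

Suppose that $t<a_{i-1}$. Then $t<b_{i+1}$, so $i<N$, and $t>a_i$ gives $i(\eta-1)>K$. Since $(\log\eta)'=L'/L-(p_0/F_0)(\eta-1)$,
\[
\varphi_i=(\log\eta)'+\frac{p_0}{F_0}\big(i(\eta-1)-K\big)>0.
\]
Suppose that $t>b_{i+1}$. Then $a_{i-1}<t<b_i$, which gives $(N+1-i)(\zeta-1)>K$. Since $(\log\zeta)'=-L'/L+(p_1/\bar F_1)(\zeta-1)$,
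\[
\varphi_i=-(\log\zeta)'+\frac{p_1}{\bar F_1}\big((N+1-i)(\zeta-1)-K\big)>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cells}
The function $\Lambda$ in \eqref{eq:Lambda} depends only on $w$, and it is the likelihood ratio of $w$ under $Q_1$ against $Q_0$. For every Borel up-set $U$, the conditional probabilities satisfy
\begin{enumerate}
\item[(i)] $Q_1(U\mid w)\le Q_0(U\mid w)$;
\item[(ii)] $Q_0(U\mid w)\le Q_0(U\mid w')$ whenever $w\le w'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If there is a middle rank, $\alpha$ and $\beta$ are determined by the middle reports and by $j,l$. If there is none, then $\alpha=a_j\le b_{j+1}=\beta$. In both cases, up to boundaries, the profiles with a given $w$ form the product of $\{z_1<\dots<z_j<\alpha\}$ and $\{\beta<z_{N-l+1}<\dots<z_N\}$, with the middle reports fixed.

The densities \eqref{eq:dens} factor over this product. Apart from the common constant $m!/K!$, the low factor integrates to $K!\,F_0(\alpha)^{K+j}/(K+j)!$ under $Q_0$ and to $F_1(\alpha)^j/j!$ under $Q_1$. This includes the case $j=0$, where $\alpha=z_1$. The ratio is $r_j(\alpha)$. In the same way, the high factor gives $\bar r_l(\beta)$. This proves the claim about $\Lambda$.

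The same integration shows how to sample $z$ given $w$ from independent uniform variables $v_1,\dots,v_N$. Generate the low ranks downward. With $s=\min(a_i,z_{i+1})$, solve
\[
\Big(\frac{F_0(z_i)}{F_0(s)}\Big)^{K+i}=v_i\ \text{ under }Q_0,\qquad
\Big(\frac{F_1(z_i)}{F_1(s)}\Big)^{i}=v_i\ \text{ under }Q_1.
\]
Generate the high ranks upward. With $s=\max(b_i,z_{i-1})$ and $d=N+1-i$, solve
\[
\Big(\frac{\bar F_0(z_i)}{\bar F_0(s)}\Big)^{d}=v_i\ \text{ under }Q_0,\qquad
\Big(\frac{\bar F_1(z_i)}{\bar F_1(s)}\Big)^{K+d}=v_i\ \text{ under }Q_1.
\]
If a low rank $j$ is next to a high rank, the two starting points are $a_j$ and $b_{j+1}$, so the procedure is not circular. In all four equations, $z_i$ is nondecreasing in $s$. We use these versions of the conditional laws.

(i) Below $a_i$ we have $i\,p_1/F_1\le(K+i)\,p_0/F_0$. Integrating gives
\[
\Big(\frac{F_1(t)}{F_1(s)}\Big)^{i}\ge\Big(\frac{F_0(t)}{F_0(s)}\Big)^{K+i}\qquad(t\le s\le a_i).
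\]
Above $b_i$ we have $d\,p_0/\bar F_0\le(K+d)\,p_1/\bar F_1$, and so
\[
\Big(\frac{\bar F_1(t)}{\bar F_1(s)}\Big)^{K+d}\le\Big(\frac{\bar F_0(t)}{\bar F_0(s)}\Big)^{d}\qquad(t\ge s\ge b_i).
\]
In both cases, for the same $s$ and $v_i$, the $Q_1$ draw is at most the $Q_0$ draw. By induction, the whole $Q_1$ sample is at most the $Q_0$ sample.

(ii) Sample $z$ given $w$ and $z'$ given $w'$ under $Q_0$, with the same $v_i$. We show that $z\le z'$. If rank $i$ is neither low in both nor high in both, then $w_i\le w'_i$ already gives $z_i\le z'_i$. For ranks that are low in both, use downward induction. Either rank $i+1$ is high in both, and then $s=a_i$ in both samples, or we already know that $z_{i+1}\le z'_{i+1}$. In each case $z_i\le z'_i$. Ranks that are high in both follow by the corresponding upward induction.
\end{proof}

\begin{lemma}\label{lem:incomparable}
Let $z,z'\in Z^\circ$.
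\begin{enumerate}
\item[(i)] If $z_i\le t\le z'_i$ for some $i$ and some $t\in J_i$, then $w(z)\le w(z')$.
\item[(ii)] If for every $i$ the closed interval between $z_i$ and $z'_i$ misses $J_i$, then
\[
\log\Lambda(z)-\log\Lambda(z')=T(z)-T(z').
\]
\end{enumerate}
In particular, this identity holds whenever $w(z)$ and $w(z')$ are incomparable.
\end{lemma}

\begin{proof}
(i) Since $t\le a_{i-1}$, all ranks below $i$ are low in $z$. Since $t\ge b_{i+1}$, all ranks above $i$ are high in $z'$. At rank $i$, clipping preserves order.

(ii) First, $\Lambda$ is continuous wherever $z_i\notin J_i$ for all $i$. To see this, write
\[
\Lambda=\frac{r_j(\alpha)}{\prod_{i\le j}L(z_i)}\cdot\frac{\bar r_l(\beta)}{\prod_{i>N-l}L(z_i)}\cdot\prod_{i=1}^NL(z_i),
\]
and note the identities
\[
\frac{r_i}{L\,r_{i-1}}=\frac{K+i}{i\,\eta},\qquad\frac{\bar r_d}{L\,\bar r_{d-1}}=\frac{d\,\zeta}{K+d}.
\]
The index $j$ changes between $i-1$ and $i$ only when $z_i=a_i$. There $\alpha=a_i$ for both values of $j$, and the first ratio equals 1. The index $l$ changes only when $z_i=b_i$ for some $i$. There $\beta=b_i$ for both values of $l$. If $b_i>a_{i-1}$, the second ratio equals 1 at $b_i$, with $d=N+1-i$. Otherwise $b_i=a_{i-1}\in J_i$, which we excluded.

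Next we differentiate, away from the finitely many hyperplanes on which a coordinate equals a cutoff. The function $\Lambda$ does not depend on low or high coordinates. For a middle rank $i$, the coordinate $z_i$ enters $\alpha$ exactly when $z_i<a_{i-1}$, and then $j=i-1$. It enters $\beta$ exactly when $z_i>b_{i+1}$, and then $l=N-i$. Also,
\[
(\log r_j)'=-\frac{p_0}{F_0}\big(K-j(\eta-1)\big),\qquad(\log\bar r_l)'=-\frac{p_1}{\bar F_1}\big(K-l(\zeta-1)\big).
\]
Hence $\partial\log\Lambda/\partial z_i=\varphi_i(z_i)$ for a middle rank. Along the segment from $z$ to $z'$, the function $\log\Lambda-T$ is therefore continuous, with derivative zero except at finitely many points. So it is constant.

Finally, if $w(z)$ and $w(z')$ are incomparable, then (i), applied in both directions, shows that the hypothesis of (ii) holds.
\end{proof}

\begin{lemma}\label{lem:threshold}
For every $t\in(0,1)$ and every Borel up-set $U$, some set $\{T>\tau\}$ or $\{T\ge\tau\}$ with $\tau\in[-\infty,\infty]$ has $\cost_t$ at most $\cost_t(U)$.
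\end{lemma}

\begin{proof}
Let $g(z)=Q_0(U\mid w(z))$. By Lemma~\ref{lem:cells}(i),
\[
\cost_t(U)\ge c_0\,\E_{Q_0}[g]+c_1\,\E_{Q_1}[1-g]=\int_0^1\cost_t(\{g>s\})\,ds.
\]
So some level set $U'=\{g>s\}$ costs no more than $U$. Choose $\tau$ and $\kappa\in[0,1]$ such that $\chi=\one\{T>\tau\}+\kappa\one\{T=\tau\}$ satisfies $\E_{Q_0}[\chi]=Q_0(U')$.

Take any $z,z'\in Z^\circ$ with $\chi(z)<\one_{U'}(z)$ and $\chi(z')>\one_{U'}(z')$. Then $z\in U'$, $z'\notin U'$ and $T(z)\le\tau\le T(z')$. Lemma~\ref{lem:cells}(ii) rules out $w(z)\le w(z')$. In particular $w(z)\ne w(z')$, so Lemma~\ref{lem:strict} rules out $w(z')\le w(z)$. The clipped profiles are thus incomparable, and Lemma~\ref{lem:incomparable} gives $\Lambda(z)\le\Lambda(z')$.

The function $\chi-\one_{U'}$ depends only on $w$ and has mean zero under $Q_0$. We have shown that $\Lambda$ is at least as large where this function is positive as where it is negative. Hence
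\[
\E_{Q_1}[\chi]-Q_1(U')=\E_{Q_0}[\Lambda\,(\chi-\one_{U'})]\ge0.
\]
It follows that $(1-\kappa)\cost_t(\{T>\tau\})+\kappa\cost_t(\{T\ge\tau\})\le\cost_t(U')$.
\end{proof}

We can now finish the proof. By Lemmas~\ref{lem:iso} and~\ref{lem:threshold}, $\cost_t(\{h^*\circ T>t\})\le V_t$ for every $t$. Almost surely $y\in I^m$, and then $z(x)\in I^N$ for every $x\in C(y)$, so the values of $f^*$ elsewhere are irrelevant. Since $T$ is nondecreasing on $I^N$, the bound \eqref{eq:upper} gives $E_t(\{f^*>t\})\le V_t$. Lemmas~\ref{lem:compress} and~\ref{lem:layers} now yield both optimality claims. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}

By Lemma~\ref{lem:incomparable}(ii), $\log\Lambda-T$ is constant on $Z^\circ$. The continuity check in that proof extends this to sorted profiles with ties. So the posterior $\mu\Lambda/(1-\mu+\mu\Lambda)$ is an increasing function of $T$. It minimizes \eqref{eq:iso} among all functions of $w$, and hence it is a valid choice of $h^*\circ T$. \qed

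\section{Proof of Theorem~\ref{thm:location}}\label{apx:location}

\paragraph{Lower bound}
Given $f$, let $\tilde f(x)=\Pr[f(x)\ge0]$, where the probability is over the coins of $f$. Use $\tilde f$ to distinguish the equally likely states $-\delta$ and $\delta$. Its worst-case L1 loss is at most $\err(f)$. By Theorem~\ref{thm:regular} and its proof, this loss is at least $2V_{1/2}=e^*$. The attacks in Lemma~\ref{lem:sandwich}(ii) use only entries of truthful profiles, so finite reports suffice for the adversary.

\paragraph{Upper bound}
If $e^*<1/2$, the up-set $U^*$ and its complement in $Z\cap\mathbb R^N$ are both nonempty. So $\hat\theta(z)=\sup\{\theta:z-\theta\in U^*\}$ is finite. It is nondecreasing, and $\hat\theta(z+c)=\hat\theta(z)+c$. If $\hat\theta(z)>0$ then $z\in U^*$, and if $\hat\theta(z)<0$ then $z\notin U^*$. The set $\{\hat\theta=0\}$ meets each line $\{z+c:c\in\mathbb R\}$ once, so it is Lebesgue null.

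In state $\omega$, the entries of $y-\omega-\delta$ have law $P_0$, and those of $y-\omega+\delta$ have law $P_1$. By Lemma~\ref{lem:sandwich}(i), against any strategy,
\begin{align*}
\Pr[f_+(x)\ge\omega+\delta]&\le\Pr[\hat\theta(y^+-\omega-\delta)\ge0]=Q_0(U^*),\\
\Pr[f_+(x)\le\omega-\delta]&\le\Pr[\hat\theta(y^--\omega+\delta)\le0]=1-Q_1(U^*).
\end{align*}
The noise is symmetric, so $f_-$ satisfies the same two bounds in the opposite order. For the fair mixture, both probabilities are at most $e^*$.

\paragraph{The Gaussian limit}
Scale the noise to have variance 1. We have $\zeta(\delta)=\eta(-\delta)=H(2\delta)/H(0)\to\infty$. So for large $\delta$, $a_i\le-\delta$ and $b_i\ge\delta$ for all $1\le i\le N$. Since $N\ge2$, only the junctions $J_1$ and $J_N$ can be nonempty.

Partition $Z^\circ$ into $B^-=\{z_N\le a_{N-1}\}$, $B^+=\{z_1\ge b_2\}$ and the remainder $B$. By Lemmas~\ref{lem:strict} and~\ref{lem:incomparable}, all values of $T$ on $B^-$ lie below those on $B$, which lie below those on $B^+$. Moreover, $\log\Lambda=T-\tau_0$ on $B$ for a constant $\tau_0$.

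We have $Q_1(B^+)\le1/2$ and $Q_0(B^-)\le1/2$. The up-set $\{z_1>0\}$ shows that $e^*\to0$. So for large $\delta$, within $Z^\circ$, the set $U^*$ is not contained in $B^+$ and its complement is not contained in $B^-$. Since $U^*$ is a threshold set of $T$, it contains $B^+$ and misses $B^-$. Its optimality then forces it to agree on $B$ with $\{\Lambda>1\}=\{T>\tau_0\}$, up to a null set.

On any bounded set of profiles, nothing is clipped once $\delta$ is large. With $\Phi$ the standard normal distribution function, we then have, uniformly on that set,
\[
T(z)-\tau_0=2\delta\sum_{i=1}^Nz_i+K\log\Phi(\delta-z_N)-K\log\Phi(\delta+z_1)=2\delta\sum_{i=1}^Nz_i+o(1).
\]
This continuous function takes both signs on $B$, so the threshold of $U^*$ is $\tau_0$. For fixed $z$ and $\theta$, it follows that $z-\theta$ eventually lies in $U^*$ if $\theta<\frac1N\sum_iz_i$, and outside $U^*$ if $\theta>\frac1N\sum_iz_i$. Hence $f_+(x)$ tends to the $k$-truncated mean, and so does $f_-(x)$. \qed

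\end{document}
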